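# Learning and Influence in Strategic Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Competing firms that learn linear demand by least squares can add random noise, or dithering, to their best responses. Stern and Birge split the regret of this policy, relative to complete-information Nash revenue, into a part due to learning and a part due to the influence of competitors. They bound the first part by $O(\sqrt T\log T)$. Mean-square bounds of this kind give no better than order $T^{3/4}$ for the sum. This paper bounds the sum for the same policy. Suppose that the dithering is small and scheduled in advance, the demand parameters are interior, the light-tailed shocks have a regular density, and forecasts forget old prices quickly enough. Then each firm's total regret is $O(\sqrt T)$ in absolute value, up to a power of $\log T$. The exponent $1/2$ is optimal in the worst case. The learning part alone is $\Theta(\sqrt T)$ under the original hypotheses. If the dithering variance may depend on the history, then, with Gaussian shocks and the same forecasts, total regret is $O(\sqrt T)$ on average over a smooth prior with interior support. In a particular market, however, it can reach order $T^{3/4}$.

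Keywords: Revenue management, dynamic pricing, competition, least-squares bias, regret

## 1 Introduction

A firm that enters a new market pays for uncertainty in two ways. It misprices its own product while it learns demand, and its sales move with the pricing errors of its competitors. The first cost is quadratic in the errors, because the equilibrium price maximizes the firm's revenue. The second is linear, because competitors do not set their prices for the firm's benefit. As the errors shrink, the second effect can dominate. Do firms that learn the equilibrium prices efficiently also earn the equilibrium revenues?

Stern and Birge [2018] call these two effects the *regret due to learning* and the *regret due to influence*. Their firms re-estimate demand by least squares in every period, best respond to a forecast of competing prices, and add dithering with variance of order $t^{-1/2}$. Their main result, Theorem 4.7, bounds the regret due to learning by $O(\sqrt T\log T)$ and leaves the regret due to influence open. Since pricing errors are of order $t^{-1/4}$, even a sharp bound on their size gives only $O(T^{3/4})$ for the total.

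We first sharpen their theorem. The regret due to learning is $\Theta(\sqrt T)$, and their extra restriction on cross-price effects is unnecessary (Theorem 4.4).

Our main result concerns total regret. In the first model, firms schedule small dithers before the season begins. We show that total regret is then $O(\sqrt T)$ in absolute value, up to a power of $\log T$ (Theorem 4.6). The result needs interior parameters, a regular density for the shocks, and a forecast condition met by all three forecasts that Stern and Birge list. The policy itself is unchanged. The key step shows that the bias of least squares is of the order of its variance, up to logarithms, although every price depends on all earlier estimates.

In the second model, the dithering variance may depend on the history, as Stern and Birge allow. With Gaussian shocks and the same forecasts, total regret is $O(\sqrt T)$ on average over any smooth prior with interior support (Theorem 5.1). At a fixed market, it can be of order $T^{3/4}$ along a sequence of horizons (Theorem 5.2). Some restriction on the dithering is therefore necessary in the main result.

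## 2 Literature Review

Lai and Robbins [1982] showed that iterated least squares can fail to learn without deliberate variation in the controls. For a monopolist, Broder and Rusmevichientong [2012], den Boer and Zwart [2014], and Keskin and Zeevi [2014] identified how much variation gives regret close to $\sqrt T$. Random dithering appears in Lobo and Boyd [2003]. A monopolist has no regret due to influence.

Under competition, Li et al. [2026] obtain optimal $O(\sqrt T)$ regret for linear demand, using an exploration phase followed by gradient steps. Bracale et al. [2025] obtain $O(\sqrt T\log T)$ for generalized linear demand with an optimistic policy. Wu and Zeevi [2026] study perturbed least-squares pricing by sellers who do or do not model their competitors. These papers measure regret against best responses to the *realized* competing prices. Like the regret due to learning, that measure is quadratic in the pricing errors. The rate in Theorem 4.4 is thus already known to be attainable, and we prove it for the present policy because the later results need it.

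Yang et al. [2020] study the absolute value of our total regret, which they call the revenue difference. They bound it by order $T^{3/4}$ for nonparametric demand and coordinated experiments. We know of no earlier bound with a smaller exponent for least-squares best responses that are updated in every period.

Our methods draw on sequential statistics. Woodroofe [1989] and Coad and Woodroofe [1998] analyze adaptive Gaussian regression by integration by parts, with expansions that hold after averaging over the parameter. Theorem 5.1 applies their idea to the pricing game. Theorem 4.6 needs a bound at each parameter value. To obtain one, we combine the kernel identity of Stein [1986] with a controlled perturbation of the shocks, an idea that Hairer and Mattingly [2006] used for stochastic fluid equations. Lemma 4.3 uses the method of mixtures (de la Peña et al. [2004], Abbasi-Yadkori et al. [2011]). For the removal of logarithmic factors in the related problem of adaptive control, see Wang and Janson [2022].

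## 3 Setup and Notation

In each period $t$, each of $N$ firms posts a public price $p_{it}\in P=[p_{\min},p_{\max}]\subset(0,\infty)$. With $x_t=(1,p_t^\top)^\top$, firm $i$ then privately observes

$$d_{it}=\theta_i^\top x_t+\epsilon_{it}=\alpha_i+\beta_ip_{it}+\sum_{j\ne i}\gamma_{ij}p_{jt}+\epsilon_{it}.$$

The unknown $\theta_i$ lies in a known compact set $\Theta_i$ on which $\beta_i<0$. We write $\Theta=\prod_i\Theta_i$, and $\Theta^\circ$ denotes a compact subset of its interior.

The shocks have mean zero, are independent across firms and periods, and are identically distributed over time. They are light-tailed: for some $\sigma\ge1$ and $\zeta_0>0$,

$$\mathbb E\exp(\zeta\epsilon_{it})\le\exp(\sigma^2\zeta^2/2)\qquad\text{for }|\zeta|\le\zeta_0. \tag{3.1}$$

Firm $i$'s best response is

$$\varphi_i(\theta_i,p)=\frac{\alpha_i}{-2\beta_i}+\sum_jB_{ij}p_j,\qquad B_{ij}=\frac{\gamma_{ij}}{-2\beta_i}\ \ (j\neq i),\qquad B_{ii}=0.$$

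Following Stern and Birge, we assume that $\varphi_i$ maps $\Theta_i\times P^N$ into the interior of $P$. By compactness, it keeps a distance $\varsigma\in(0,1]$ from the endpoints. The range of $\varphi_i(\theta_i,\cdot)$ has length $(p_{\max}-p_{\min})\sum_j|B_{ij}|$. Hence there is $\kappa\in(0,1)$ with $\sum_j|B_{ij}|\le\kappa$ for all $i$ and $\theta$.

The Nash price $p^*=p^*(\theta)$ is the unique fixed point of this contraction, and it is smooth in $\theta$. Let $e_t=p_t-p^*$, and let $\omega_i$ be the gradient of $\varphi_i(\cdot,p^*)$ at $\theta_i$.

A bar denotes an average over periods $1,\dots,t$, and $|\cdot|$ is the Euclidean or operator norm. The positive constants $c$ and $C$ may depend on $N$, $P$, $\Theta$, $\Theta^\circ$, the shock laws, and the constants in the assumptions. They never depend on $\theta$ or on time.

## 4 Model 1: Near-Nash revenues with least-squares estimates and preset dithering

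After period $t$, firm $i$ computes

$$\mathcal J_t=\sum_{s\le t}x_sx_s^\top,\qquad\hat\theta_{it}=\mathcal J_t^{-1}\sum_{s\le t}x_sd_{is},$$

and a nearest point $\vartheta_{it}$ of $\Theta_i$ to $\hat\theta_{it}$. While $\mathcal J_t$ is singular, $\vartheta_{it}$ is a default point of $\Theta_i$. Define

$$S_t=\sum_{s\le t}(e_s-\bar e_t)(e_s-\bar e_t)^\top,\qquad g_{it}=S_t^{-1}\sum_{s\le t}(e_s-\bar e_t)\epsilon_{is}.$$

The usual regression formulas give

$$\mathcal J_t^{-1}=\begin{pmatrix}t^{-1}+\bar p_t^\top S_t^{-1}\bar p_t&-\bar p_t^\top S_t^{-1}\\-S_t^{-1}\bar p_t&S_t^{-1}\end{pmatrix},\qquad\hat\theta_{it}-\theta_i=\begin{pmatrix}\bar\epsilon_{it}-g_{it}^\top\bar p_t\\g_{it}\end{pmatrix}. \tag{4.1}$$

The firm forecasts prices by $f_t^i=\sum_{s<t}\lambda^i_{ts}p_s$, with deterministic nonnegative weights that sum to one. The initial forecast $f^i_1\in P^N$ is arbitrary. Under *best response with random dithering*, the firm charges

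$$p_{it}=\varphi_i(\vartheta_{i,t-1},f^i_t)+\nu_{it}\in P.$$

Let $\mathcal F_t$ be generated by all dithers and shocks through period $t$. Given $\mathcal F_{t-1}$, the dithers $\nu_{it}$ are independent across firms, have mean zero, and satisfy

$$c_\nu t^{-1/2}\le\operatorname{Var}(\nu_{it}\mid\mathcal F_{t-1})\le C_\nu t^{-1/2}$$

for positive constants $c_\nu$ and $C_\nu$. Their laws may depend on the firm's observed history. The shock vector $\epsilon_t$ is independent of $(\mathcal F_{t-1},\nu_t)$.

We call the dithering *preset* if the $\nu_{it}$ are mutually independent, are independent of all shocks, have laws fixed in advance, and satisfy $|\nu_{it}|\le Ct^{-1/4}\log(t+1)$. This restriction is not used before Section 4.3.

For $a\in\{1/4,1/2\}$, we use the following forecast condition: there are $\varrho<1$ and $t_*\ge1$ such that

$$\kappa\sum_{s<t}\lambda^i_{ts}(t/s)^a\le\varrho\qquad\text{for all }i\text{ and }t>t_*. \tag{F$_a$}$$

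Condition $(\mathrm F_{1/2})$ implies $(\mathrm F_{1/4})$. For Cournot adjustment, fixed-window averages, and normalized exponential smoothing, the sum tends to one. These forecasts therefore satisfy both conditions for every $\kappa<1$.

Stern and Birge require $\kappa\le1/2$. (They write signed sums of cross effects, which we read with absolute values, as their argument requires.) For large $t$, their forecast condition gives

$$\sum_s\lambda^i_{ts}\frac{\log s}{\sqrt s}\le\frac1{2\kappa^2}\frac{\log t}{\sqrt t},\qquad\lambda^i_{t1}\le\frac{\log t}{\sqrt t}.$$

This implies $(\mathrm F_{1/4})$. By Cauchy–Schwarz, the terms with $s\ge t^{2/3}$ contribute at most $\sqrt3/2$ to its left side, and the other terms contribute $O(t^{-1/12}\log t)$.

### 4.1 Measuring Total Regret

Firm $i$'s *total regret* $\Delta_i(\theta,T)$ is its complete-information Nash revenue over $T$ periods minus its expected revenue. Mean demand at $p^*$ is $-\beta_ip_i^*$, so expanding the revenue gives

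$$\Delta_i(\theta,T)=-\beta_i\sum_{t\le T}\mathbb Ee_{it}^2-\sum_{t\le T}\sum_{j\ne i}\gamma_{ij}\big(p_i^*\,\mathbb Ee_{jt}+\mathbb E[e_{it}e_{jt}]\big). \tag{4.2}$$

The first term is the regret due to learning, and the second is the regret due to influence. We must therefore control both the mean square and the mean of $e_t$. The errors satisfy

$$e_{it}=\sum_jB_{ij}\sum_{s<t}\lambda^i_{ts}e_{js}+\big[\varphi_i(\vartheta_{i,t-1},f^i_t)-\varphi_i(\theta_i,f^i_t)\big]+\nu_{it}\qquad(t\ge2), \tag{4.3}$$

where the bracket is at most $C|\vartheta_{i,t-1}-\theta_i|$ in absolute value.

**Lemma 4.1.** Assume $(\mathrm F_a)$ and let $t_1\ge t_*$. Suppose that nonnegative numbers $y_t$ satisfy $y_t\le\kappa\max_i\sum_{s<t}\lambda^i_{ts}y_s+Mt^{-a}$ for $t_1<t\le T$. Then

$$\max_{t\le T}t^ay_t\le\max\Big\{\max_{t\le t_1}t^ay_t,\ \frac M{1-\varrho}\Big\}.$$

*Proof.* Call the right side $M'$. If $t>t_1$ and $s^ay_s\le M'$ for all $s<t$, then $t^ay_t\le\varrho M'+M\le M'$. □

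### 4.2 Efficient Learning without a Logarithmic Factor

Let $\mathcal E_t$ be the event that $\lambda_{\min}\big(\sum_{t/2<s\le t}x_sx_s^\top\big)\ge c_0\sqrt t$. On this event, $|\mathcal J_t^{-1}|$ and $|S_t^{-1}|$ are at most $Ct^{-1/2}$. The constants in the next two lemmas depend on the dithering only through $c_\nu$.

**Lemma 4.2.** For a suitable $c_0>0$, $\mathbb P(\mathcal E_t^c)\le C\exp(-c\sqrt t)$.

*Proof.* Fix a unit vector $y=(y_0,y')$ and let $Y_s=(y^\top x_s)^2\in[0,C]$. If $|y'|$ is below a small constant, then $Y_s\ge1/4$. Otherwise the dithering gives $\mathbb E[Y_s\mid\mathcal F_{s-1}]\ge c/\sqrt s$. In both cases, $\mathbb E[\exp(-Y_s)\mid\mathcal F_{s-1}]\le\exp(-c/\sqrt t)$ for $s\le t$. For small $c_0$, Markov's inequality yields

$$\mathbb P\Big(\sum_{t/2<s\le t}Y_s<2c_0\sqrt t\Big)\le\exp(-c_0\sqrt t).$$

The matrix has norm at most $Ct$. A union bound over a net of the unit sphere with mesh $c/\sqrt t$ and size at most $Ct^{(N+1)/2}$ completes the proof. □

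Define

$$q_{it}^2=(\hat\theta_{it}-\theta_i)^\top\mathcal J_t(\hat\theta_{it}-\theta_i),\qquad A_t=1+t^{-1/2}\sum_{s\le t}|e_s|^2.$$

The next lemma replaces the usual factor $\log t$ in the estimation error by $\log A_t$.

**Lemma 4.3.** $\ \mathbb E\big[\mathbf 1_{\mathcal E_t}A_t^{-N-2}\exp\big(c\min\{q_{it}^2,\sqrt t\}\big)\big]\le C$.

*Proof.* Write $q=q_{it}$ and $A=A_t$. Put

$$z(p)=\big(t^{-1/2},\,t^{-1/4}(p-p^*)\big),\qquad Q=\sum_{s\le t}z(p_s)z(p_s)^\top,\qquad m=\sum_{s\le t}z(p_s)\epsilon_{is},$$

and let $|y|_Q^2=y^\top Qy$. Then $q^2=m^\top Q^{-1}m$ and $\operatorname{tr}Q=A$. Let $\mathcal Y$ be the deterministic set of $y$ with $|y^\top z(p)|\le\zeta_0$ for all $p\in P^N$. By (3.1) and Fubini's theorem,

$$Z=\int_{\mathcal Y}\exp\big(y^\top m-\sigma^2|y|_Q^2/2\big)(1+|y|)^{-N-2}\,dy$$

satisfies $\mathbb EZ\le C$.

Now work on $\mathcal E_t$. Block inversion gives

$$\operatorname{tr}Q^{-1}=1+t\,\bar e_t^\top S_t^{-1}\bar e_t+\sqrt t\operatorname{tr}S_t^{-1}\le CA.$$

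For $x=(1,p)$ we also have $z(p)^\top Q^{-1}z(p)=x^\top\mathcal J_t^{-1}x\le Ct^{-1/2}$. Hence $\mathcal Y$ contains $\{|y|_Q\le2c_1t^{1/4}\}$ for some $c_1\in(0,1]$.

Set $\tilde q=\min\{q,c_1t^{1/4}\}$ and $y_*=\tilde q\,Q^{-1}m/(\sigma^2q)$, with $y_*=0$ if $q=0$. The Euclidean ball of radius $c_1A^{-1/2}$ around $y_*$ lies in $\mathcal Y$. On this ball $|y|\le C\sqrt A(1+\tilde q)$, and the exponent has average at least $\tilde q^2/(2\sigma^2)-\sigma^2/2$. Jensen's inequality gives

$$Z\ge cA^{-N-2}(1+\tilde q)^{-N-2}\exp\big(\tilde q^2/(2\sigma^2)\big),$$

which proves the lemma. □

On $\mathcal E_t$ we have $|\vartheta_{it}-\theta_i|^2\le Ct^{-1/2}\min\{q_{it}^2,\sqrt t\}$. The two lemmas and Jensen's inequality therefore give

$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\min\{q_{it}^2,\sqrt t\}\big]+\sqrt t\,\mathbb E|\vartheta_{it}-\theta_i|^2\le C(1+\log\mathbb EA_t). \tag{4.4}$$

Since $A_t\le C\sqrt t$, Markov's inequality also gives

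$$\mathbb P\big(\mathcal E_t\cap\{q_{it}^2\ge x\}\big)\le Ct^{N+2}\exp(-cx)\qquad(0\le x\le\sqrt t). \tag{4.5}$$

**Theorem 4.4.** Suppose that firms use best response with random dithering and that $(\mathrm F_{1/4})$ holds. Then, for all $\theta\in\Theta$, $i$, and $t$,

$$c_\nu t^{-1/2}\le\mathbb Ee_{it}^2\le Ct^{-1/2},\qquad\mathbb E|\vartheta_{it}-\theta_i|^2\le Ct^{-1/2}.$$

In particular, each firm's regret due to learning is of order exactly $\sqrt T$.

*Proof.* Let $y_t=\max_i(\mathbb Ee_{it}^2)^{1/2}$ and $Y=\max_{t\le T}t^{1/4}y_t$. Then $\mathbb EA_t\le1+2NY^2$ for $t\le T$. Apply Minkowski's inequality to (4.3), followed by (4.4) and Lemma 4.1. This gives

$$Y\le C\Big(1+\sqrt{C_\nu}+\sqrt{\log(1+2NY^2)}\Big), \tag{4.6}$$

with $C$ independent of $C_\nu$ and $T$. Thus $Y$ is bounded uniformly in $T$, and (4.4) bounds the estimation error. The lower bound follows from the variance of the dither. □

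### 4.3 Bias of the Least-Squares Estimates

Theorem 4.4 bounds the bias only by $Ct^{-1/4}$. Improving this is delicate, because the price variation caused by past estimation errors can be as large as the dithering. We cannot treat $\mathcal J_t$ as deterministic or as independent of the shocks.

We call the shocks *regular* if $\epsilon_{it}$ has variance $\sigma_i^2$ and a density $\phi_i$ that is positive exactly on an interval, and if

$$\tau_i(x)=\frac1{\sigma_i^2\phi_i(x)}\int_x^\infty y\phi_i(y)\,dy$$

satisfies $\mathbb E\tau_i(\epsilon_{it})^2<\infty$. Gaussian, uniform, and Laplace shocks are regular. Write $\tau_{it}=\tau_i(\epsilon_{it})$. Integration by parts gives Stein's identity

$$\mathbb E[\epsilon_{it}F(\epsilon_{it})]=\sigma_i^2\,\mathbb E[\tau_{it}F'(\epsilon_{it})] \tag{4.7}$$

for every $C^1$ function $F$ with bounded derivative. In particular, $\mathbb E\tau_{it}=1$.

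**Proposition 4.5.** Suppose that the dithering is preset, the shocks are regular, and $(\mathrm F_{1/4})$ holds. There is an absolute constant $K$ such that, for all $\theta\in\Theta^\circ$, $i$, and $n\ge2$,

$$|\mathbb E\vartheta_{in}-\theta_i|\le Cn^{-1/2}(\log n)^K.$$

The proof uses (4.7) to express the bias through a derivative of $\mathcal J_n^{-1}$ with respect to the shocks. The direction of differentiation imitates a change in $\theta$. We add a small feedback term so that all prices move by nearly the same vector. A common shift leaves $S_n$ unchanged, so the derivative is small. The proof gives $K=304$, which we have not tried to reduce.

*Proof.* We may assume that $n$ is large. Set

$$L=\log n,\qquad\Lambda=L^4,\qquad\eta=\Lambda^{-14},\qquad t_0=\lceil\Lambda^{60}\rceil.$$

Then $t_*\le t_0<n$ and $t_0^{1/4}\ge\Lambda/\eta$. For $t_0\le t\le n$, let $G_t(\mu)$ be the event that the following hold for every firm $i$:

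(a) $|e_s|\le\mu\Lambda s^{-1/4}$ for $1\le s\le t$;

(b) $\mathcal J_s$ is invertible, $\operatorname{tr}\mathcal J_s^{-1}\le\mu\Lambda s^{-1/2}$, and $|\hat\theta_{is}-\theta_i|\le\mu\Lambda s^{-1/4}$ for $t_0\le s\le t$;

(c) for $0\le s'<s\le t$,
$$\Big|\sum_{s'<u\le s}\epsilon_{iu}\Big|\le\mu\Lambda\sqrt{s-s'},\qquad\Big|\sum_{s'<u\le s}e_u\epsilon_{iu}\Big|\le\mu\Lambda s^{-1/4}\sqrt{s-s'}.$$

**Claim 1.** $\mathbb P(G_n(1)^c)\le C\exp(-cL^2)$.

*Proof of Claim 1.* Use Lemma 4.2 and (4.5) with $x=L^2$. Outside an event of the stated probability, $\mathcal E_s$ holds and $q_{is}\le L$ for all $i$ and all $L^4\le s\le n$. This gives (b). It also gives $|\vartheta_{is}-\theta_i|\le CLs^{-1/4}$ for all $s\le n$, the case $s<L^4$ being trivial. Applying Lemma 4.1 pathwise to (4.3) yields $|e_s|\le C_1Ls^{-1/4}$, and hence (a).

For (c), let $a_u$ be determined by $(\mathcal F_{u-1},\nu_u)$, with $|a_u|\le a_u^*$ for deterministic $a_u^*$. By (3.1),

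$$\mathbb P\Big(\Big|\sum_u a_u\epsilon_{iu}\Big|>L^2\Big(\sum_u(a_u^*)^2\Big)^{1/2}\Big)\le C\exp(-\zeta_0L^2).$$

Apply this with $a_u=1$ and with the coordinates of $e_u\mathbf 1\{|e_u|\le C_1Lu^{-1/4}\}$. Since $\sum_{s'<u\le s}u^{-1/2}\le2(s-s')/\sqrt s$, a union bound gives (c). †

Write $G_t=G_t(2)$, and let $G_t$ be the whole space for $t<t_0$. These events decrease with $t$. Define

$$\|Z\|_t=\big(\mathbb E[|Z|^2\mathbf 1_{G_t}]\big)^{1/2}.$$

Hold the dithers and the shocks through $t_0$ fixed, and regard the path as a function of the later shocks. On $G_t$, the estimates $\hat\theta_{is}$ with $t_0\le s\le t$ are within $2\eta$ of $\theta_i$, so they are interior to $\Theta_i$. Near any point of $G_t$, the projections from time $t_0$ to time $t$ are therefore inactive, and the prices through $t+1$ are smooth functions of those shocks.

**Claim 2.** Let $w_1,\dots,w_N\in\mathbb R^{N+1}$ have norm at most one. There are variables $h_{is}$, determined by $(\mathcal F_{s-1},\nu_s)$, and a deterministic vector $v$ with $|v|\le C$ that have the following property. If a dot denotes the derivative in the direction

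$$\dot\epsilon_{is}=0\quad(s\le t_0),\qquad\dot\epsilon_{is}=\tau_{is}(w_i^\top x_s+h_{is})\quad(t_0<s\le n),$$

then, for all $s\le n$,

$$(\mathbb Eh_{is}^2)^{1/2}\le C\Lambda^{74}s^{-1/2},\qquad\|\dot p_s-v\|_{s-1}\le C\Lambda^{61}s^{-1/4}.$$

*Proof of Claim 2.* Let $v$ solve $v_i=\omega_i^\top w_i+\sum_jB_{ij}v_j$, and put $r_s=\dot p_s-v$. Then $r_s\mathbf 1_{G_{s-1}}$ is $\mathcal F_{s-1}$-measurable, and $r_s=-v$ for $s\le t_0$. Unmarked sums below run over $s\le t$. The vector $v$ cancels in the derivative of $S_t$:

$$\dot S_t=\sum\big(r_se_s^\top+e_sr_s^\top\big)-\Big(\sum r_s\Big)\bar e_t^\top-\bar e_t\Big(\sum r_s\Big)^\top. \tag{4.8}$$

*The feedback.* We make the same construction for each firm, and suppress the firm index on $w_i$, $\epsilon_{is}$, $\tau_{is}$, $h_{is}$, and $g_{it}$. Split $w$ into its intercept $w_0$ and its slopes $w'$. Set $h_s=0$ for $s\le t_0$, and write

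$$\dot\epsilon_s=w^\top x_s+\rho_s+\tau_sh_s,\qquad\rho_s=\begin{cases}-w^\top x_s,&s\le t_0,\\(\tau_s-1)w^\top x_s,&s>t_0.\end{cases}$$

Differentiating $S_tg_t=\sum(e_s-\bar e_t)\epsilon_s$ gives, on $G_t$ for $t\ge t_0$,

$$S_t(\dot g_t-w')=X_t+\sum(e_s-\bar e_t)\tau_sh_s, \tag{4.9}$$

where

$$X_t=\sum r_s\epsilon_s-\bar\epsilon_t\sum r_s+\sum e_s\rho_s-\bar e_t\sum\rho_s-\dot S_tg_t.$$

In particular, $X_{t_0}=-S_{t_0}w'$, so $|X_{t_0}|\le Ct_0$.

We choose $h$ to cancel $X$ with a short delay. Let $t_{j+1}=\lceil(1+\eta)t_j\rceil$, and use the convention $X_{t_{-1}}=0$. Let $\Sigma_s$ be the covariance matrix of $\nu_s$. For $t_j<s\le t_{j+1}$, define

$$b_s=-\frac{X_{t_j}-X_{t_{j-1}}}{t_{j+1}-t_j}\,\mathbf 1_{G_{t_j}},\qquad h_s=\nu_s^\top\Sigma_s^{-1}b_s.$$

This recursive definition is legitimate because $X_{t_j}$ uses only periods through $t_j$. By construction,

$$\mathbb E[e_s\tau_sh_s\mid\mathcal F_{s-1}]=b_s,\qquad\mathbb E[\tau_sh_s\mid\mathcal F_{s-1}]=0. \tag{4.10}$$

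Put

$$\mathcal R=t_0+\max_{s\le n}s^{1/4}\|r_s\|_{s-1}.$$

This quantity is finite by induction on time. Indeed, the coefficients in the chain rule are bounded on $G_t$, and $\tau_s$ is square integrable and independent of $h_s$.

*The increments of $X$.* Say that a sequence $Z$ has *type* $(a,M)$ if

$$|Z_t|\le CMt^a\qquad\text{and}\qquad|Z_t-Z_s|\le CM\sqrt\eta\,t^a$$

whenever $t_0\le s\le t\le\min\{n,(1+5\eta)s\}$. These bounds may hold *pathwise* on $G_t$, or *in norm*, with $\|\cdot\|_t$ in place of $|\cdot|$. Multiplying a sequence of either kind by a pathwise sequence adds the exponents $a$ and multiplies the factors $M$.

By (a) and (c), the sequences $\bar e_t$, $\bar\epsilon_t$, $S_t$, and $S_tg_t$ have the respective pathwise types

$$(-\tfrac14,\Lambda),\qquad(-\tfrac12,\Lambda),\qquad(\tfrac12,\Lambda^2),\qquad(\tfrac14,\Lambda^2).$$

Condition (b) and the identity

$$g_t-g_s=S_t^{-1}\big[(S_tg_t-S_sg_s)-(S_t-S_s)g_s\big]$$

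then show that $g_t$ has pathwise type $(-\frac14,\Lambda^4)$.

By Minkowski's inequality, $\sum r_s$ and $\sum r_se_s^\top$ have types $(\frac34,\mathcal R)$ and $(\frac12,\Lambda\mathcal R)$ in norm. By (4.8), $\dot S_t$ has type $(\frac12,\Lambda\mathcal R)$.

The sums $\sum r_s\epsilon_s$, $\sum e_s\rho_s$, and $\sum\rho_s$ have types $(\frac14,\mathcal R)$, $(\frac14,\mathcal R)$, and $(\frac12,\mathcal R)$ in norm. For the first, insert $\mathbf 1_{G_{s-1}}$ in each term and use the orthogonality of martingale differences. For the other two, the terms through $t_0$ total at most $Ct_0$. Their later terms are martingale differences, with second moments at most $Cs^{-1/2}$ (by Theorem 4.4) and $C$, respectively.

It follows that $X$ has type $(\frac14,\Lambda^5\mathcal R)$ in norm.

*The size of the feedback.* Set $\mathcal M=t_0+\Lambda^5\sqrt\eta\,\mathcal R$. For $t_j\le t\le t_{j+1}$, the vector $-\sum_{t_0<s\le t}b_s$ is, on $G_t$, a convex combination of $X_{t_{j-1}}$ and $X_{t_j}$. Also, $t_{j+1}\le(1+5\eta)t_{j-1}$ for $j\ge1$. The increment bound for $X$, together with $|X_{t_0}|\le Ct_0$, gives

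$$\Big\|X_t+\sum_{t_0<s\le t}b_s\Big\|_t\le C\mathcal Mt^{1/4},\qquad(\mathbb E|b_s|^2)^{1/2}\le C\mathcal M\eta^{-1}s^{-3/4}.$$

Consequently,

$$\mathbb Eh_s^2=\mathbb E[b_s^\top\Sigma_s^{-1}b_s]\le C\mathcal M^2\eta^{-2}s^{-1}. \tag{4.11}$$

By (4.10), both $\sum_{t_0<s\le t}(e_s\tau_sh_s-b_s)$ and $\sum\tau_sh_s$ are martingales. Their $L^2$ norms are at most $C\mathcal M\eta^{-1}\sqrt L$, which is at most $C\mathcal Mt^{1/4}$. Now (4.9) and (b) yield

$$\|\dot g_t-w'\|_t\le C\Lambda\mathcal Mt^{-1/4}.$$

By (4.1), the derivative of the estimated intercept differs from $w_0$ by

$$t^{-1}\sum(\rho_s+\tau_sh_s)-(\dot g_t-w')^\top\bar p_t-g_t^\top(v+\bar r_t).$$

Here $\|\sum\rho_s\|_t\le C(t_0+\sqrt t)$ and $\|v+\bar r_t\|_t\le C(1+\mathcal Rt^{-1/4})\le C\mathcal M$. Restoring the firm index, we obtain

$$\|\dot{\hat\theta}_{it}-w_i\|_t\le C\Lambda\mathcal Mt^{-1/4}\qquad(t_0\le t\le n). \tag{4.12}$$

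*The bound on $\mathcal R$.* For $t>t_0$, differentiate the pricing rule on $G_{t-1}$. Preset dithers have derivative zero, so

$$\dot p_{it}=\nabla_{\theta_i}\varphi_i(\hat\theta_{i,t-1},f^i_t)^\top\dot{\hat\theta}_{i,t-1}+\sum_jB_{ij}(\hat\theta_{i,t-1})\sum_{s<t}\lambda^i_{ts}\dot p_{js}.$$

By (a), (b), and $(\mathrm F_{1/4})$, the coefficients differ from $\omega_i$ and $B_{ij}$ by at most $C\Lambda t^{-1/4}$. The inner sum has norm at most $C(1+\mathcal Rt^{-1/4})\le C\mathcal M$. Subtract the equation for $v_i$ and use (4.12). With $y_t=\max_i\|r_{it}\|_{t-1}$, this gives

$$y_t\le\kappa\max_i\sum_{s<t}\lambda^i_{ts}y_s+C\Lambda\mathcal Mt^{-1/4}.$$

Lemma 4.1, started at $t_0$, now gives

$$\mathcal R\le C\Lambda\mathcal M=C\Lambda t_0+C\Lambda^{-1}\mathcal R.$$

For large $n$, the last term can be absorbed on the left. Thus $\mathcal R\le C\Lambda^{61}$ and $\mathcal M\le C\Lambda^{60}$. The claim follows from (4.11) and the definition of $\mathcal R$. †

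It remains to integrate by parts. List the $O(n^2)$ inequalities defining $G_n(\mu)$ in order of time, in the form $\ell_k\le\mu$, with $\ell_k=\infty$ if the matrix involved is singular. Let $\chi=\prod_k\psi(\ell_k)$, where $\psi$ is smooth, takes values in $[0,1]$, equals one on $[0,3/2]$, and vanishes on $[2,\infty]$.

The function $\chi$ is smooth in the shocks after $t_0$. On $G_n$, this follows from the smoothness of the path. At any other point, the first violated inequality remains violated nearby, so $\chi$ vanishes in a neighborhood. By (c), $\chi$ has compact support in these shocks.

Fix indices $j,k$, and let $F=\chi\,(\mathcal J_n^{-1})_{jk}$, extended by zero outside $G_n$. Then $|F|\le2\Lambda n^{-1/2}$, and the gradient of $F$ is bounded for each fixed $n$. For the direction in Claim 2, equation (4.8) gives $\|\dot S_n\|_n\le C\Lambda^{62}\sqrt n$. Also, $\|\dot{\bar p}_n\|_n\le C\Lambda^{61}$. By (4.1) and (b), the derivative of $\mathcal J_n^{-1}$ therefore has $\|\cdot\|_n$-norm at most $C\Lambda^{64}n^{-1/2}$.

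As functions of $(p_s,\epsilon_s)_{s\le n}$, the factors $\psi(\ell_k)$ have gradients bounded by $n^C$ on $G_n$. Hence

$$|\dot\chi|\le n^C\,\mathbf 1_{G_n\setminus G_n(1)}\sum_{s\le n}\big(|\dot p_s|+|\dot\epsilon_s|\big).$$

Cauchy–Schwarz and the two claims give $\mathbb E|\dot\chi|\le C/n$. Therefore $\mathbb E|\dot F|\le C\Lambda^{64}n^{-1/2}$.

The multiplier $w_i^\top x_s+h_{is}$ does not depend on $\epsilon_{is}$. Apply (4.7) to each shock, conditionally on all dithers and all other shocks, and sum:

$$\sum_i\sigma_i^{-2}\,\mathbb E\Big[F\sum_{t_0<s\le n}(w_i^\top x_s+h_{is})\epsilon_{is}\Big]=\mathbb E\dot F.$$

By Claim 2, the martingale $\sum_sh_{is}\epsilon_{is}$ has $L^2$ norm at most $C\Lambda^{75}$. Take $w_i$ to be the $k$th unit vector for one firm $i$, and take the other directions to be zero. Adding the periods through $t_0$, which contribute at most $C\Lambda t_0n^{-1/2}$, we get

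$$\Big|\mathbb E\Big[\chi\,(\mathcal J_n^{-1})_{jk}\sum_{s\le n}x_{sk}\epsilon_{is}\Big]\Big|\le C\Lambda^{76}n^{-1/2}.$$

Summing over $k$ bounds the $j$th coordinate of $\mathbb E[\chi(\hat\theta_{in}-\theta_i)]$. Finally, $\vartheta_{in}=\hat\theta_{in}$ when $\chi>0$, the estimate $\vartheta_{in}$ is bounded, and $\chi=1$ on $G_n(1)$. Claim 1 completes the proof. □

### 4.4 Low Total Regret under Preset Dithering

**Theorem 4.6.** Suppose that firms use best response with preset dithering, the shocks are regular, and $(\mathrm F_{1/2})$ holds. Then, for every firm $i$ and every $T\ge2$,

$$\sup_{\theta\in\Theta^\circ}|\Delta_i(\theta,T)|\le C\sqrt T(\log T)^K,\qquad\sup_{\theta\in\Theta^\circ}|\mathbb Ep_T-p^*|\le\frac{C(\log T)^K}{\sqrt T},$$

where $K$ is the absolute constant of Proposition 4.5.

*Proof.* By Taylor's theorem, the bracket in (4.3) equals

$$\omega_i^\top(\vartheta_{i,t-1}-\theta_i)+O\big(|\vartheta_{i,t-1}-\theta_i|^2+|f^i_t-p^*|^2\big).$$

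By Theorem 4.4 and $(\mathrm F_{1/4})$, the remainder has expectation $O(t^{-1/2})$. Thus, for any dithering,

$$\mathbb Ee_{it}=\sum_jB_{ij}\sum_{s<t}\lambda^i_{ts}\mathbb Ee_{js}+\omega_i^\top\mathbb E(\vartheta_{i,t-1}-\theta_i)+O(t^{-1/2}). \tag{4.13}$$

Proposition 4.5 and Lemma 4.1 with $a=1/2$ give $|\mathbb Ee_t|\le Ct^{-1/2}(\log T)^K$ for $t\le T$. Substitute this bound and Theorem 4.4 into (4.2). □

No policy improves the exponent when the parameter set allows a product to be unaffected by its competitors. The proof is the two-point argument of Broder and Rusmevichientong [2012].

**Proposition 4.7.** Suppose that the shocks are Gaussian and that $\Theta^\circ$ contains a neighborhood of a point $\theta$ with $\gamma_{ij}=0$ for all $j\ne i$. Then every strategy profile has $\sup_{\Theta^\circ}\Delta_i(\cdot,T)\ge c\sqrt T$.

*Proof.* Let $\delta$ be a small constant times $T^{-1/4}$. Obtain $\theta'$ from $\theta$ by adding $\delta$ to $\beta_i$ and subtracting $\delta p_i^*$ from $\alpha_i$. Firm $i$ has no regret due to influence in either market, and its two Nash prices differ by at least $c\delta$. The relative entropy between the laws of the full history is

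$$D=\frac{\delta^2}{2\sigma_i^2}\sum_{t\le T}\mathbb E_\theta e_{it}^2\le\frac{C\Delta_i(\theta,T)}{\sqrt T}.$$

Every event $E$ satisfies $\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)\ge\frac12\exp(-D)$ (Tsybakov [2009], Lemma 2.6). In each period, apply this to the event that $p_{it}$ is nearer to its Nash price under $\theta'$. Summing gives $\Delta_i(\theta,T)+\Delta_i(\theta',T)\ge c\sqrt T\exp(-D)$. Either $\Delta_i(\theta,T)\ge\sqrt T$ or $D\le C$, and the result follows in both cases. □

Firms that are willing to discard data and freeze their estimates can avoid the logarithmic factor by an elementary argument.

**Proposition 4.8.** Modify the policy so that estimates are computed only at times $t=2^k$, from the periods in $(t/2,t]$. If the dithering is preset and $(\mathrm F_{1/2})$ holds, then $\sup_{\Theta^\circ}|\Delta_i(\cdot,T)|\le C\sqrt T$. The shocks need not be regular.

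*Proof.* The prices in $(t/2,t]$ are now independent of the shocks in those periods. Conditionally on these prices, on $\mathcal E_t$, least squares is unbiased and has mean squared error at most $Ct^{-1/2}$. Since $\theta_i$ stays a fixed distance from the boundary, projection moves the estimate by at most $C|\hat\theta_{it}-\theta_i|^2$. By Lemma 4.2, both the bias and the mean squared error of $\vartheta_{it}$ are $O(t^{-1/2})$. Lemma 4.1, applied to (4.3) and then to (4.13), gives $\mathbb E|e_t|^2+|\mathbb Ee_t|\le Ct^{-1/2}$. The result follows from (4.2). □

### 4.5 Managerial Implications

Under the hypotheses of Theorem 4.6, prices fluctuate around the equilibrium on the scale $t^{-1/4}$, while their systematic departure from it is only $t^{-1/2}$, up to logarithms. The effects of competitors' errors on a firm's expected revenue nearly cancel. Firms obtain this without knowing the horizon, synchronizing experiments, or correcting their regressions for bias.

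The theorem also gives an incentive guarantee, because it bounds gains as well as losses. Fix the constants in its assumptions. A firm that switches to another preset dithering schedule or another forecast satisfying them gains at most $2C\sqrt T(\log T)^K$. Every such profile is therefore an approximate equilibrium within this class, at every $\theta\in\Theta^\circ$. The guarantee does not cover deviations outside the class.

## 5 Model 2: Influence under history-dependent dithering

We now allow the laws of the dithers to depend on past observations, subject to the variance bounds of Section 4. Theorem 4.4 and (4.2) still give $|\Delta_i(\theta,T)|\le CT^{3/4}$.

For $\theta\in\Theta^\circ$, let $\mathcal E_t'=\mathcal E_t\cap\{\max_iq_{it}^2\le c_2\sqrt t\}$, where $c_2\le1$ is small enough that $\vartheta_{it}=\hat\theta_{it}$ on this event. By Lemma 4.2 and (4.5), its complement has probability at most $C\exp(-c\sqrt t)$. Moreover,

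$$\mathbb E\big[|\hat\theta_{it}-\theta_i|^2\mathbf 1_{\mathcal E_t}\big]\le\frac Ct\,\mathbb E\Big|\sum_{s\le t}x_s\epsilon_{is}\Big|^2\le C.$$

Cauchy–Schwarz therefore gives

$$\mathbb E(\vartheta_{it}-\theta_i)=\mathbb E\big[(\hat\theta_{it}-\theta_i)\mathbf 1_{\mathcal E_t'}\big]+O(t^{-1})=\mathbb E\big[(\hat\theta_{it}-\theta_i)\mathbf 1_{\mathcal E_t}\big]+O(t^{-1}). \tag{5.1}$$

### 5.1 Regret under a Prior

**Theorem 5.1.** Suppose that firms use best response with random dithering, the shocks are Gaussian, and $(\mathrm F_{1/2})$ holds. Let $\pi$ be a $C^1$ density with compact support in the interior of $\Theta$. Then, for every firm $i$ and every $T$,

$$\Big|\int\Delta_i(\theta,T)\pi(\theta)\,d\theta\Big|\le C_\pi\sqrt T.$$

*Proof.* Take $\Theta^\circ$ to be a compact neighborhood of the support. Let $H_t(\theta)=\mathbb E_\theta[\mathcal J_t^{-1}\mathbf 1_{\mathcal E_t}]$, so that $|H_t|\le Ct^{-1/2}$.

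Strategies depend on $\theta$ only through the observations. The likelihood of the history therefore depends on $\theta$ only through the Gaussian demand densities, and its score in $\theta_i$ is $\sigma_i^{-2}\sum_{s\le t}x_s\epsilon_{is}$. Since $\mathcal J_t^{-1}\mathbf 1_{\mathcal E_t}$ is a bounded function of the prices, $H_t$ is $C^1$ and

$$\sigma_i^2\sum_k\frac{\partial(H_t)_{jk}}{\partial\theta_{ik}}=\mathbb E_\theta\big[(\hat\theta_{it}-\theta_i)_j\mathbf 1_{\mathcal E_t}\big].$$

Let $W^0_{it}$ be the vector field on $\Theta^\circ$ that equals $\sigma_i^2H_{t-1}\omega_i$ in the coordinates of $\theta_i$ and is zero in the others. Since $\omega_i$ is smooth, (5.1) gives

$$\omega_i^\top\mathbb E_\theta(\vartheta_{i,t-1}-\theta_i)=\operatorname{div}W^0_{it}+O(t^{-1/2}).$$

Define $W_{i1}=0$ and

$$W_{it}=\sum_jB_{ij}\sum_{s<t}\lambda^i_{ts}W_{js}+W^0_{it}.$$

Lemma 4.1 gives $|W_{it}|\le Ct^{-1/2}$. By (4.13), the remainders $R_{it}=\mathbb E_\theta e_{it}-\operatorname{div}W_{it}$ satisfy

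$$R_{it}=\sum_jB_{ij}\sum_{s<t}\lambda^i_{ts}R_{js}-\sum_j\sum_{s<t}\lambda^i_{ts}(\nabla B_{ij})^\top W_{js}+O(t^{-1/2}).$$

The middle term is $O(t^{-1/2})$ by $(\mathrm F_{1/2})$, so Lemma 4.1 also gives $|R_{it}|\le Ct^{-1/2}$. Integration by parts yields

$$\int\pi p_i^*\gamma_{ij}\,\mathbb E_\theta e_{jt}\,d\theta=-\int\nabla(\pi p_i^*\gamma_{ij})^\top W_{jt}\,d\theta+O(t^{-1/2})=O(t^{-1/2}).$$

Now use (4.2) and Theorem 4.4. □

### 5.2 Regret in a Fixed Market

Consider a duopoly with standard Gaussian shocks and Cournot adjustment. Let $\theta^0$ be an interior point of $\Theta$ with $\gamma_{12}>0$ and $\gamma_{21}=0$. For example, take $P=[1/2,3/2]$, mean demands $3/2-p_1+p_2/2$ and $2-p_2$, and small balls $\Theta_i$ around these parameters. This market satisfies the hypotheses of Stern and Birge.

**Theorem 5.2.** In this duopoly, there are best-response strategies with history-dependent random dithering for which

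$$\limsup_{T\to\infty}T^{-3/4}|\Delta_1(\theta^0,T)|>0.$$

*Proof.* Let $a\ge2$ be a large constant. In this proof, $c$ and $C$ do not depend on $a$, while $O_a(\cdot)$ and $o(\cdot)$ may. Using independent fair signs, set

$$\nu_{1t}=\pm\varsigma t^{-1/4},\qquad\nu_{2t}=\pm\min\{\varsigma,\ a\sqrt{k_t}\,t^{-1/4}\}.$$

Firm 2 treats $\theta_2^0$ as a fixed reference value and records

$$U_t=\sum_{s\le t}\nu_{2s}(d_{2s}-x_s^\top\theta_2^0),\qquad V_t=\sum_{s\le t}\nu_{2s}^2.$$

For each $n=2^{2^j}$ with $j\ge1$, it sets $k_t=2$ throughout $(n,2n]$ if $U_n>0$. In all other periods, $k_t=1$. The variance bounds hold with $c_\nu=\varsigma^2$ and $C_\nu=2a^2$.

Work under $\theta=\theta^0$, so that $U_t=\sum_{s\le t}\nu_{2s}\epsilon_{2s}$. Let $\delta_t=\hat\theta_{2t}-\theta_2$, and let $\xi_t$ be its own-price coordinate.

**Claim 1.** For large $t$,

$$\big|\mathbb E[\xi_t\mathbf 1_{\mathcal E_t'}]-\mathbb E[U_t/V_t]\big|\le Ca^{-2}t^{-1/4}\log a+O_a(t^{-1/2}).$$

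*Proof of Claim 1.* By (4.6), $\mathbb EA_t\le Ca^2$, so the right side of (4.4) is at most $C\log a$. Put $\mu_s=e_{2s}-\nu_{2s}$. Since $\gamma_{21}=0$, we have $|\mu_s|\le C|\vartheta_{2,s-1}-\theta_2|$. Hence $\mathbb E\sum_{s\le t}\mu_s^2\le C\sqrt t\log a$.

Let $\tilde x_s=(1,p_{1s},p_{2s}-\nu_{2s})$. The normal equation $\sum_{s\le t}e_{2s}(\epsilon_{2s}-\delta_t^\top x_s)=0$ can be written as

$$V_t\xi_t-U_t=\sum_{s\le t}\mu_s\epsilon_{2s}-\sum_{s\le t}\mu_s\delta_t^\top x_s-\delta_t^\top\sum_{s\le t}\nu_{2s}\tilde x_s.$$

We bound the expected absolute value of each term on $\mathcal E_t'$. The first is a martingale and contributes at most $Ct^{1/4}\sqrt{\log a}$. The second is at most $q_{2t}(\sum_s\mu_s^2)^{1/2}$ in absolute value, so it contributes at most $Ct^{1/4}\log a$ by (4.4). In the third, the sum is a martingale with $L^2$ norm at most $Cat^{1/4}$, so the contribution is $O_a(1)$.

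Now divide by $V_t$, which is at least $a^2\sqrt t$ for large $t$. By Cauchy–Schwarz, the contribution of $U_t/V_t$ outside $\mathcal E_t'$ is negligible. †

**Claim 2.** For large $n=2^{2^j}$ and $3n/2\le t\le2n$, we have $\mathbb E[U_t/V_t]\le-ca^{-1}n^{-1/4}$.

*Proof of Claim 2.* The variable $V_t$ is $\mathcal F_n$-measurable, so $\mathbb E[U_t/V_t]=\mathbb E[U_n/V_t]$. All earlier windows end by period $2\sqrt n$. Uniformly over histories, therefore,

$$V_t=2a^2\big[\sqrt t+(\sqrt t-\sqrt n)\mathbf 1\{U_n>0\}\big]+o(\sqrt n).$$

We have $\mathbb EU_n=0$ and $\mathbb EU_n^2\ge a^2\sqrt n$. Since $V_n\le4a^2\sqrt n$, the variable $U_n$ is sub-Gaussian with $\mathbb EU_n^4\le Ca^4n$. Hölder's inequality gives $\mathbb EU_n^+=\frac12\mathbb E|U_n|\ge can^{1/4}$. Thus

$$\mathbb E[U_t/V_t]=\frac{\mathbb EU_n^+}{2a^2}\Big(\frac1{2\sqrt t-\sqrt n}-\frac1{\sqrt t}\Big)+o(n^{-1/4})\le-ca^{-1}n^{-1/4}.\quad †$$

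Fix $a$ so large that the bound in Claim 2 dominates the error in Claim 1. Differentiating $\varphi_2$ and using (4.1) gives

$$\omega_2^\top\delta_t=\frac{p_2^*\xi_t+\bar\epsilon_{2t}-g_{2t}^\top\bar e_t}{-2\beta_2}.$$

On $\mathcal E_t'$, the last two terms of the numerator have expected absolute value $O_a(t^{-1/2})$, by Theorem 4.4. Since $B_{21}=0$, equations (4.13) and (5.1) give $\mathbb Ee_{2,t+1}\le-ca^{-1}n^{-1/4}$ for the periods in Claim 2. By (4.2),

$$\Delta_1(\theta^0,2n)-\Delta_1(\theta^0,3n/2)\ge ca^{-1}n^{3/4}-O_a(\sqrt n),$$

which proves the theorem. □

## 6 Conclusion

Best response with random dithering has regret due to learning of order exactly $\sqrt T$, but this does not determine what the firms earn. With preset dithering, regular shocks, interior parameters, and forecasts satisfying $(\mathrm F_{1/2})$, expected revenues are within $\sqrt T$ of Nash revenues, up to logarithmic factors. With history-dependent dithering, a competitor can move a firm's revenue by order $T^{3/4}$ in a particular market while every firm still learns at the optimal rate. For Gaussian shocks, that effect averages out over a smooth prior with interior support.

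Two questions remain open. The power of the logarithm in Theorem 4.6 is large, and we do not know whether any logarithm is needed for the unmodified policy. The proof also uses a density for the shocks, so for discrete shocks we obtain a total regret bound of order $\sqrt T$ only for the modified policy of Proposition 4.8.
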